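\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dff}{Definition}
\newtheorem{rmk}{Remark}

\newcommand\K{\mathbf{K}}
\newcommand\I{\mathbf{I}}
\newcommand\m{\mathbf{m}}
\newcommand\ch{\mathcal{H}}
\newcommand\E{\mathcal{E}}
\newcommand\F{\mathcal{F}}
\newcommand\N{\mathbb{N}}
\newcommand\FS{\{0,1\}^*}
\newcommand\lea{<^+}
\newcommand\gea{>^+}

\begin{document}
\title{The Halting Information of Imperfect Tables\\ of Kolmogorov Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epstein showed that any $2^n$ exact values of prefix Kolmogorov complexity have at least $n-O(\log n)$ bits of information with the halting sequence. We study how much of this bound survives when the values may be wrong or partial. Suppose the set of wrong entries of a table is only required to lie in a downward closed family $\E$ with critical probability $p$. We prove that the least halting information of such a table, taken together with $\E$, is $\log(1/p)$, up to a constant and the halting information of $\E$ itself. Thus $2^n$ disjunctions of $k$ guesses about different strings cost only $n/k$ bits, up to logarithmic terms. By contrast, $2^n$ lists of $k$ guesses, one list per string, cost $n-O(k)$ bits. For every optimal machine there is even a single binary digit of complexity whose values on any $N$ strings have at least $\log N-O(1)$ bits of halting information. For the last digit this holds on some optimal machines and fails on others.
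\end{abstract}

\section{Introduction}

By Chaitin's incompleteness theorem \cite{Cha74}, a sound, effectively axiomatized theory can prove $\K(x)>c$ only for bounded $c$. Here $\K$ is prefix Kolmogorov complexity. Such a theory therefore determines only finitely many values of $\K$. Epstein \cite{Eps20} bounded their number using the information $\I(x;\ch)=\K(x)-\K(x|\ch)$ that an object has with the halting sequence $\ch$.

\medskip
\noindent\textbf{Theorem. (Epstein)} \textit{If $X$ consists of $2^n$ distinct pairs $(x,\K(x))$, then $\I(X;\ch)\geq n-O(\log n)$.}
\medskip

He remarks, without giving a statement, that the theorem extends to relations that approximate $\K$. We find how far it extends in two directions: some entries of the table may be wrong, or each entry may say less.

For the first direction, let $X$ be a list of $N$ distinct guesses of the form $\K(x_i)=c_i$. Let $\E$ be a nontrivial downward closed family of subsets of $\{1,\dots,N\}$, which lists the patterns of errors that we tolerate. Every nonconstant positive Boolean combination of the guesses can be expressed in this way. The critical probability $p_\E$ is the density at which a random subset belongs to $\E$ with probability $1/2$. This combinatorial quantity governs the halting information.

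\medskip
\noindent\textbf{Theorem.} \textit{Let $X$ range over the tables whose set of wrong entries belongs to $\E$. Then}
$$\log(1/p_\E)-O(1)\;\leq\;\min_X\I(X,\E;\ch)\;\leq\;\log(1/p_\E)+\I(\E;\ch)+O(1).$$

The constants do not depend on $N$ or $\E$. Theorem \ref{thr:main} also allows each guess to be an interval of width $w$, which saves about $w$ bits. The case $\E=\{\emptyset\}$ is Epstein's theorem without its logarithmic loss. Standard threshold estimates give the following values of $\min_X\I(X;\ch)$, up to terms logarithmic in $n$ and $k$.

\begin{center}
\begin{tabular}{lc}
Requirement & Information\\ \hline
All of $2^n$ entries are right & $n$\\
Fewer than $2^a$ of $2^n$ entries are wrong, where $a\leq n$ & $n-a$\\
Each of $2^n$ disjoint blocks of $k$ entries has a right entry & $n/k$\\
Entries label the edges of a $2^n$-clique, and no triangle is all wrong & $n$
\end{tabular}
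\end{center}

By the third row, a second guess halves the information. The tables that achieve this make their two guesses about different strings. Our second result shows that a second guess about the \emph{same} string saves almost nothing, and that one bit per string is already enough for the full bound.

\medskip
\noindent\textbf{Theorem.} \textit{For each optimal machine there is a constant $g$ such that the following hold for every table $X$ on $N$ distinct strings.}
\begin{enumerate}
\item \textit{If $X$ gives each string a list of at most $k$ numbers that includes its complexity, then $\I(X;\ch)\geq\log N-gk-O(\log(k+1))$.}
\item \textit{If $X$ gives the binary digit of weight $2^i\geq g$ of the complexity of each string, then $\I(X;\ch)\geq\log N-2^i-O(\log(i+2))$.}
\end{enumerate}

Take $N=2^n$ and ignore terms logarithmic in $n$, $k$ and $i$. On every optimal machine the minimum for these digits is then $\max\{n-2^i,0\}$, and the minimum for lists is at most $\max\{n-k,0\}$. The coefficient of $k$ depends on the machine. For each integer $\lambda\geq1$ we construct an optimal machine on which the minimum for lists is $\max\{n-\lambda k,0\}$.

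The lower bounds pass from tables to the sound theories that prove them. Epstein uses Levin's Independence Postulate \cite{Lev84,Lev13} in the form $\I(x;\ch)\leq\mathbf{Address}(x)+O(1)$, where the address is the number of bits needed to locate $x$ in the physical world. If the postulate is granted, then a sound theory that settles one suitable fixed digit of $\K(x)$ for $2^n$ strings has address at least $n-O(\log n)$.

Several earlier results are related. Beigel et al.\ \cite{BBF06} showed that no algorithm enumerates, for every $x$, a list of $\epsilon\|x\|$ numbers containing its plain complexity, where $\epsilon>0$ depends on the machine. Ishkuvatov, Musatov and Shen \cite{IMS23} showed that a table approximating the complexities of most strings of a given length is itself complex. Those results prescribe the strings and do not concern halting information. Here, as in \cite{Eps20}, the author of the table chooses the strings. Bienvenu et al.\ \cite{BRS14} observed that $N$ lower bounds with slack a little over $\log N$ can be obtained by tossing coins. Bienvenu and Porter \cite{BP16} showed that large sets of nearly incompressible strings are hard to generate at random, and connected such hardness with halting information. These two papers anticipate the role of $w$ for tables without errors.

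The method of waiting for probability to accumulate and then refuting it comes from \cite{Lev13,BP16}, and the use of a random set of strings comes from \cite{Eps20}. The added difficulty here is that a refutation need not last. A disjunction can be rescued by another of its entries, and a digit can become right again when a shorter program appears. Lemma \ref{lmm:mass} handles the first problem with a potential function, and Lemma \ref{lmm:gap} handles the second by amortization.

\section{Conventions}

Finite objects are identified with strings, $\|x\|$ is the length of $x$, and $[N]=\{1,\dots,N\}$. The base of $\log$ is 2. The relations $\lea$ and $\gea$ are inequalities up to an additive constant. Complexity $\K$ is defined by an optimal prefix-free machine $U$, on which constants may depend. Complexity with oracle $\ch$ is defined by any fixed optimal oracle machine. Note that $\K$ is computable from $\ch$ and that $0\lea\I(x;\ch)\leq\K(x)$.

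Let $\K_s(x)$ be the least length of a program of at most $s$ bits that prints $x$ within $s$ steps, or $\infty$ if there is none. Let $\m(x)=2^{-\K(x)}$. The \emph{weight} of a program $q$ is $2^{-\|q\|}$, and the \emph{cost} of a pair $(x,l)$ is $2^{-l}$. Both extend to sets by summation. A \emph{theory} is given by a program that lists its theorems, in a language containing arithmetic. It is \emph{sound} if its arithmetical theorems are true.

We use two standard theorems \cite{DH10}. By the coding theorem, every nonnegative lower semicomputable function with finite sum is $O(\m)$, and the same holds relative to $\ch$. In particular $\sum_z\m(y,z)=O(\m(y))$. By the Kraft--Chaitin theorem, every computable enumeration of requests $(x,l)$ of total cost at most 1 is realized by a prefix-free machine. This machine has one $l$-bit program for $x$ per request, and no other halting programs.

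The first lemma below is conservation of information, in the form of \cite[Lemma 2]{Eps20}. The other two are routine consequences of the coding theorem.

\begin{lmm}[\cite{Lev84,Eps20}]\label{lmm:cons}
If $f$ is partial computable and $f(x)$ is defined, then $\I(f(x);\ch)\lea\I(x;\ch)+\K(f)$.
\end{lmm}

\begin{lmm}\label{lmm:test}
Let $f_y(x)\geq0$ be computable from $x$, $y$ and $\ch$. If $\sum_x\m(x)f_y(x)=O(1)$ uniformly in $y$, then $\I(x;\ch)\gea\log f_y(x)-\K(y)$.
\end{lmm}
\begin{proof}
Apply the coding theorem relative to $\ch$ to $x\mapsto\m(x)\sum_y\m(y)f_y(x)$.
\end{proof}

\begin{lmm}\label{lmm:req}
Suppose that, on each input $d\in\N$, an algorithm enumerates a set $W_d$ of requests of total cost at most $2^{-d}$. Then for all large $d$, every $(x,l)\in W_d$ has $\K(x)<l$.
\end{lmm}
\begin{proof}
The function $x\mapsto\sum_d\sum_{l:(x,l)\in W_d}2^{d/2-l}$ is lower semicomputable and has finite sum. So $\K(x)\lea l-d/2$ whenever $(x,l)\in W_d$.
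\end{proof}

\section{Results}

We begin with tables that contain errors.

\begin{dff}
A \emph{tolerance} is a downward closed family $\E$ of subsets of $[N]$ with $\emptyset\in\E$ and $[N]\notin\E$. Its description includes $N$. Let $\mu_p(\E)$ be the probability that $\E$ contains the random set that includes each position independently with probability $p$. As $p$ goes from 0 to 1, this decreases strictly from 1 to 0. Define $p_\E$ by $\mu_{p_\E}(\E)=1/2$, and put
$$\theta(\E)=\lfloor\log(1/p_\E)\rfloor=\max\{j\in\N:\mu_{2^{-j}}(\E)\leq1/2\}.$$
\end{dff}

\begin{dff}
An \emph{entry} is a pair $(x,c)\in\FS\times\N$. A \emph{claim} is a triple $T=(X,\E,w)$, where the \emph{table} $X$ is a list of $N$ distinct entries, $\E$ is a tolerance on $[N]$, and $w\in\N$ is the \emph{width}. An entry $(x,c)$ of the claim is \emph{right} if $c\leq\K(x)\leq c+w$, and \emph{wrong} otherwise. The claim is \emph{true} if the positions of its wrong entries form a set in $\E$. We write $\theta(T)=\theta(\E)$.
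\end{dff}

\begin{lmm}\label{lmm:mass}
Uniformly in $w$, we have $\sum_T\m(T)2^{\theta(T)}=O(2^w)$, where $T$ ranges over the true claims of width $w$.
\end{lmm}
\begin{proof}
Claims with $\theta(T)=0$ contribute at most 1, so we consider only claims with $\theta(T)\geq1$. We will falsify claims by requesting short programs for their strings. The requests imitate random noise, derandomized by the method of conditional expectations \cite{ES73}.

\medskip\noindent\emph{The remaining life of a claim.}
Let $\rho$ be a function from entries to $[0,1]$, and spare each entry $e$ independently with probability $\rho(e)$. For $T=(X,\E,w)$, let $G_T(\rho)$ be the probability that the positions of the unspared entries of $X$ form a set in $\E$. This is a multilinear polynomial in $N$ values of $\rho$, with integer coefficients. It is nondecreasing because $\E$ is downward closed, and it has no constant term because $[N]\notin\E$. Hence
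$$\Phi_T(\rho)=2^{\theta(T)-2}\int_0^1G_T(u\rho)\,\frac{du}{u}$$
is a nondecreasing multilinear polynomial with rational coefficients, computable from $T$.

Let $u_0=1-2^{-\theta(T)}\geq1/2$. A union of $j$ independent random sets lies in $\E$ only if each of them does, as in \cite{BT87}. So for $u\leq u_0^j$ we have $G_T(u\rho)\leq\mu_{1-u_0^j}(\E)\leq2^{-j}$. Splitting the integral at the points $u_0^j$ gives
\begin{equation}\label{eq:bound}
0\leq\Phi_T(\rho)\leq2^{\theta(T)-2}\cdot2\ln(1/u_0)\leq1.
\end{equation}
For $0<\epsilon<1$, a change of variable gives
\begin{equation}\label{eq:drop}
\Phi_T(\rho)-\Phi_T((1-\epsilon)\rho)=2^{\theta(T)-2}\int_{1-\epsilon}^1G_T(u\rho)\,\frac{du}{u}\geq0.
\end{equation}

\noindent\emph{The procedure.}
Fix $d$ and $w$. The set of entries $A^*=\{(x,c):\K(x)\leq c+w\}$ is enumerable, and its cost is at most $\sum_x2^{w+1}\m(x)\leq2^{w+1}$. Let $P^*$ be the enumerable set of programs that print a claim, true or not, of width $w$ and with $\theta\geq1$.

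The procedure keeps finite sets $A\subseteq A^*$ and $P\subseteq P^*$, a rational $\beta\in(0,1]$, and a rational valued function $\rho$ that equals $\beta$ outside $A$. Initially $A=P=\emptyset$ and $\beta=1$. Its potential is
$$\Psi=\sum_{(x,c)\in A}(1-\rho(x,c))2^{-c}+(1-\beta)\Big(2^{w+1}-\sum_{(x,c)\in A}2^{-c}\Big)+2^{-d}\sum_{q\in P}2^{-\|q\|}\Phi_{U(q)}(\rho).$$
All three terms are nonnegative rationals that can be computed exactly, and initially $\Psi=0$. Fix a computable sequence $(\epsilon_s)$ of numbers from $\{1/2,1/4,\dots\}$ in which each of them occurs infinitely often. Stage $s$ has three steps.
\begin{enumerate}
\item Add to $A$ and $P$ the elements of $A^*$ and $P^*$ enumerated within $s$ steps, leaving $\rho$ unchanged.
\item Multiply $\rho$ and $\beta$ by $1-\epsilon_s$, provided that this lowers $\Psi$.
\item Go through the entries $e\in A$ with $0<\rho(e)<1$. Replace $\rho(e)$ by 0 or 1 so that $\Psi$ does not increase. If 0 is chosen, request $e$.
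\end{enumerate}
Step 3 is possible because $\Psi$ is affine in each $\rho(e)$ with $e\in A$.

Adding an entry to $A$ does not change $\Psi$, since the entry has value $\beta$. So $\Psi$ increases only when a program $q$ is added to $P$, and then by at most $2^{-d-\|q\|}$, by (\ref{eq:bound}). A requested entry keeps the value 0 forever, so the cost of the requests made so far is at most the first term of $\Psi$. The total cost is therefore at most $2^{-d}$ times the weight of $P^*$.

On input $d$, run these procedures for all $w$ in parallel. Their sets $P^*$ are disjoint, so all their requests together cost at most $2^{-d}$. By Lemma \ref{lmm:req} we can fix $d$, independently of $w$, so that every requested entry $(x,c)$ has $\K(x)<c$. In particular, a right entry is never requested.

\medskip\noindent\emph{The bound.}
Suppose some finite set $Q\subseteq P^*$ of programs for true claims has
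$$\sum_{q\in Q}2^{-\|q\|}2^{\theta(U(q))}>2^{d+w+5}.$$
Choose $\epsilon\in\{1/2,1/4,\dots\}$ so that $(1-\epsilon)^N\geq1/2$ for the size $N$ of each of these claims. At the start of every late enough stage, $Q\subseteq P$ and all right entries of these claims lie in $A$. These entries have value 1, since at the start of a stage all values on $A$ are 0 or 1.

If all right entries of a true claim are spared, then its unspared positions form a set in $\E$. So at such a stage $G_{U(q)}(u\rho)\geq1/2$ for all $q\in Q$ and $u\in[1-\epsilon,1]$. By (\ref{eq:drop}), multiplication by $1-\epsilon$ lowers the third term of $\Psi$ by at least
$$2^{-d}\sum_{q\in Q}2^{-\|q\|}2^{\theta(U(q))-2}\cdot\frac{\epsilon}{2}>\epsilon2^{w+2}.$$
It raises the sum of the first two terms by at most $\epsilon2^{w+1}$. Thus $\Psi$ falls by at least $\epsilon2^{w+1}$ at infinitely many stages. This is impossible, because $\Psi\geq0$ and its increases add up to at most $2^{-d}$. So no such $Q$ exists, and the lemma follows by taking a shortest program for each claim.
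\end{proof}

The matching construction guesses how far an enumeration has progressed and then samples at random. Levin \cite{Lev13} uses a short hint in the same way to sample from co-enumerable trees. Call an entry $(x,c)$ \emph{aligned} for width $w$ if $c\leq\K(x)$ and the two numbers have the same quotient on division by $w+1$. An aligned entry is right. Alignment is needed only for Corollary \ref{cor:digit}.

\begin{lmm}\label{lmm:sample}
Let $y=(\E,w)$ and $t=\max\{\theta(\E)-w,0\}$. Let $B$ be the set of tables on $N$ distinct strings in which the positions of the unaligned entries form a set in $\E$. Then
$$\sum_{X\in B}\m(X,y)\geq2^{-t-\K(y)-O(1)}.$$
\end{lmm}
\begin{proof}
Put $\theta=\theta(\E)$ and $\kappa=\K(y)$, and let $b$ be a constant to be chosen. Let $L$ be the least integer such that $L\geq\theta+w+2N$ and the number $v=\kappa+L+b-w$ is a multiple of $w+1$. For $z\in\{0,1\}^L$, let $x_z$ encode the pair $(y,z)$.

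Shortest programs for $y$ and $b$ determine $L$, so $\K(x_z)\lea\kappa+\K(b)+L$ with a constant independent of $b$. Fix $b$ so large that this gives $\K(x_z)\leq\kappa+L+b=v+w$. Put
$$c(z)=\min\{\K(x_z),v\},\qquad c_s(z)=\min\{\K_s(x_z),v\}.$$
The entry $(x_z,c(z))$ is aligned, because either $c(z)=\K(x_z)$ or $c(z)=v\leq\K(x_z)\leq v+w$.

The integers $S_s=\sum_z(v-c_s(z))$ increase to $S=\sum_z(v-c(z))$. Since $\max\{j,0\}\leq2^j$ for every integer $j$,
$$S\leq\sum_z2^{v-\K(x_z)}=O(2^{v-\kappa})=O(2^{L-w}).$$
Let $\Delta=2^{L-\theta-1}$. Then $\lfloor S/\Delta\rfloor<2^{t+b'}$ for a constant $b'$.

Consider the following randomized algorithm. It runs $U$ on random bits, and takes the output as $y$ and the number of bits read as $\kappa$. It draws an integer $0\leq h<2^{t+b'}$ uniformly and waits for an $s$ with $S_s\geq h\Delta$. It then draws $z_1,\dots,z_N\in\{0,1\}^L$ independently and uniformly, and prints $(X,y)$ with $X=(x_{z_i},c_s(z_i))_{i\leq N}$.

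With probability at least $2^{-\K(y)-t-b'}$ it obtains the given $y$, the value $\kappa=\K(y)$, and $h=\lfloor S/\Delta\rfloor$. In that case the wait ends and $S-S_s<\Delta$. So $c_s(z)\neq c(z)$ for less than a $2^{-\theta-1}$ fraction of all $z$. By the maximality of $\theta$, the set $\{i:c_s(z_i)\neq c(z_i)\}$ lies in $\E$ with probability more than $1/2$. Two of the $z_i$ coincide with probability at most $N^22^{-L-1}\leq1/4$. Hence $X\in B$ with conditional probability at least $1/4$. The coding theorem, applied to the output distribution of the algorithm, completes the proof.
\end{proof}

\begin{thr}\label{thr:main}
Let $\E$ be a tolerance and $w\in\N$.
\begin{enumerate}
\item Every true claim $(X,\E,w)$ has $\I(X,\E,w;\ch)\gea\theta(\E)-w-\K(w)$.
\item Some true claim $(X,\E,w)$ has $\I(X,\E,w;\ch)\lea\max\{\theta(\E)-w,0\}+\I(\E,w;\ch)$. Moreover, its strings are distinct and the positions of its unaligned entries form a set in $\E$.
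\end{enumerate}
\end{thr}
\begin{proof}
For the first part, let $f_w(T)=2^{\theta(T)-w}$ if $T$ is a true claim of width $w$, and $f_w(T)=0$ otherwise. This function is computable from $\ch$. Apply Lemmas \ref{lmm:mass} and \ref{lmm:test}.

For the second part, take $y$, $t$ and $B$ from Lemma \ref{lmm:sample}. The coding theorem relative to $\ch$ gives
$$\sum_{X\in B}\m(X,y)\,2^{\I(X,y;\ch)}=\sum_{X\in B}2^{-\K(X,y|\ch)}=O\big(2^{-\K(y|\ch)}\big).$$
Comparing this with Lemma \ref{lmm:sample}, some $X\in B$ has $\I(X,y;\ch)\lea t+\K(y)-\K(y|\ch)$. Every $X\in B$ makes the claim true.
\end{proof}

\begin{cor}\label{cor:tables}
The least value of $\I(X;\ch)$ over the tables $X$ for which $(X,\E,w)$ is true is
$$\max\{\theta(\E)-w,0\}\pm O(\K(\E,w)).$$
This holds whether or not the strings are required to be distinct. If a sound theory $\F$ proves some claim $T$ of width $w$ with $\theta(T)=j$, then $\I(\F;\ch)\gea j-w-2\K(j,w)$.
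\end{cor}
\begin{proof}
By Lemma \ref{lmm:cons}, $\I(X;\ch)\lea\I(X,\E,w;\ch)\lea\I(X;\ch)+\K(\E,w)$. Theorem \ref{thr:main} now gives the statement about tables. From $\F$, $j$ and $w$ one computes the first claim with these parameters that $\F$ proves. This claim is true, so Theorem \ref{thr:main} and Lemma \ref{lmm:cons} give the statement about theories.
\end{proof}

We turn to entries that give only partial information. A short list need not imply any useful lower bound on $\K(x)$, since it may contain 0. It does exclude a short interval a little below $\K(x)$. We show that excluding such intervals is already hard.

\begin{dff}
Let $g\geq1$ be an integer. A finite set $Y\subset\FS\times\mathbb{Z}$ is \emph{$g$-sound} if $\K(x)\notin(l-g,l]$ for all $(x,l)\in Y$. We call $g$ a \emph{gap} of $U$ if there is a constant $C$ such that, for all $x$ and all integers $l<\K(x)$,
\begin{equation}\label{eq:gap}
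\sum\{\m(Y):Y\text{ is $g$-sound and }(x,l)\in Y\}\leq C2^{-l}.
\end{equation}
\end{dff}

\begin{lmm}\label{lmm:gap}
Every optimal prefix-free machine has a gap.
\end{lmm}
\begin{proof}
Given $d$, put $g=d+2$. Call a program \emph{alive} at time $s$ if it has at most $s$ bits, it prints a finite set $Y$ of pairs within $s$ steps, and $\K_s(x)\notin(l-g,l]$ for all $(x,l)\in Y$.

The procedure goes through a computable sequence in which every pair $(x,l)$ occurs infinitely often, raising $s$ by one at each term. At the term $(x,l)$ it checks two conditions: that $\K_s(x)>l$, and that the alive programs whose output contains $(x,l)$ have weight more than $2^{d+1-l}$. If both hold, it requests $(x,l)$ and \emph{charges} those programs. It then raises $s$ until $\K_s(x)\leq l$, and only then moves on. This wait might never end. In either case no pair is requested twice.

Divide the requests into two kinds. Those with $\K(x)\leq l-g$ cost at most
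$$\sum_x\sum_{l\geq\K(x)+g}2^{-l}\leq2^{1-g}=2^{-d-1}.$$
Now consider a request with $\K(x)>l-g$. If its wait ends, then $l-g<\K_s(x)\leq l$ at all later times, so the programs it charged are never alive again. If its wait does not end, there are no later requests. Thus requests of the second kind charge disjoint sets of programs. Each costs less than $2^{-d-1}$ times the weight it charges, so together they cost at most $2^{-d-1}$.

The total cost is at most $2^{-d}$ for every $d$. By Lemma \ref{lmm:req}, fix $d$ so that every request has $\K(x)<l$. Then every wait ends.

Let $l<\K(x)$, and suppose that the programs with a $g$-sound output containing $(x,l)$ have weight more than $2^{d+1-l}$. Then so do finitely many of them, and these are alive at all late times. Also $\K_s(x)>l$ at all times. So $(x,l)$ is eventually requested, which contradicts $l<\K(x)$. Hence (\ref{eq:gap}) holds with $C=2^{d+1}$.
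\end{proof}

It is folklore that an optimal machine can have all its complexities divisible by a given number $\lambda$. The next lemma arranges that $\lambda$ is also a gap.

\begin{lmm}\label{lmm:machine}
For each integer $\lambda\geq1$ there is an optimal prefix-free machine $U_\lambda$ that has gap $\lambda$ and whose complexities are all multiples of $\lambda$.
\end{lmm}
\begin{proof}
Let $V$ be an optimal prefix-free machine. We enumerate requests of two types. Let $\K'(x)$ be the least length ever requested for $x$. The \emph{current value} of $x$ is the least length requested for it so far, or $\infty$ if there is none.

Whenever a computation $V(q)=x$ is found, make the \emph{base} request $(x,\lambda\lceil(\|q\|+2)/\lambda\rceil)$. The base requests cost at most $1/4$.

Call a program of $V$ alive if it has been found to print a finite set $Y$ of pairs and, for all $(x,l)\in Y$, the current value of $x$ lies outside $(l-\lambda,l]$. In parallel with the base requests, visit every pair $(x,l)$ infinitely often. Let $l'$ be the multiple of $\lambda$ in $(l-\lambda,l]$. Suppose that the current value of $x$ exceeds $l$, and that the alive programs whose output contains $(x,l)$ have weight more than $2^{3-l'}$. Then make the \emph{extra} request $(x,l')$ and charge those programs.

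The extra requests for a given $x$ have strictly decreasing positive lengths. If there are any, let $l_x$ be the last length, so that they cost at most $2\cdot2^{-l_x}$ together. There are two cases.
\begin{itemize}
\item If $\K'(x)<l_x$, then some base request for $x$ costs at least $2\cdot2^{-l_x}$. So the extra requests for all such $x$ cost at most $1/4$.
\item If $\K'(x)=l_x$, then the programs charged by the last extra request for $x$ are never alive again. These sets of programs are disjoint for different $x$, and each has weight more than $8\cdot2^{-l_x}$. So the extra requests for all such $x$ cost at most $1/4$.
\end{itemize}
The total cost is at most $3/4$. The Kraft--Chaitin theorem gives a machine $U_\lambda$ whose complexity function is exactly $\K'$. The base requests make it optimal.

Let $l<\K'(x)$. The programs of $V$ with a $\lambda$-sound output containing $(x,l)$ have weight at most $2^{3-l'}\leq2^{\lambda+2-l}$. Otherwise finitely many of them would eventually trigger the request $(x,l')$, as in the previous proof. Since $V$ is optimal, $2^{-\K'(Y)}$ is at most a constant times the weight of the programs of $V$ for $Y$. This gives (\ref{eq:gap}).
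\end{proof}

From now on $g$ is a fixed gap of $U$, and constants may depend on it. A set $S\subseteq\N$ has \emph{reach} $r$ if, for every $c\in S$, there is an integer $l$ with $c-r\leq l<c$ and $S\cap(l-g,l]=\emptyset$. For a finite relation $R\subset\FS\times\N$, let $R_x=\{c:(x,c)\in R\}$. A string $x$ with $R_x\neq\emptyset$ is a \emph{hit} if $\K(x)\in R_x$, and a \emph{miss} otherwise.

\begin{thr}\label{thr:rel}
Let $a,r\in\N$. Suppose a finite relation $R$ has $N\geq1$ hits and fewer than $2^a$ misses, and every $R_x$ has reach $r$. Then
$$\I(R;\ch)\gea\log N-a-r-2\K(a,r).$$
\end{thr}
\begin{proof}
For a $g$-sound set $Y$, let $\nu_r(Y)$ be the number of pairs $(x,l)\in Y$ with $\K(x)-r\leq l<\K(x)$. For other $Y$, let $\nu_r(Y)=0$. Summing (\ref{eq:gap}) over these pairs gives
\begin{equation}\label{eq:nu}
\sum_Y\m(Y)\nu_r(Y)\leq C\sum_x\sum_{l\geq\K(x)-r}2^{-l}\leq C2^{r+1}.
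\end{equation}

From any triple $(R,a,r)$, generate a random set $Y$ as follows. Keep each $x$ with $R_x\neq\emptyset$ independently with probability $2^{-a-1}$. Let $Y$ consist of the pairs $(x,l)$ such that $x$ is kept, $-r\leq l<\max R_x$, and $R_x\cap(l-g,l]=\emptyset$. By the coding theorem,
\begin{equation}\label{eq:push}
\sum_{R,a,r}\m(a,r)\,\m(R)\Pr[Y\mid R,a,r]=O(\m(Y)).
\end{equation}

Suppose $R$ satisfies the hypotheses for $a$ and $r$, and write $N(R)$ for its number of hits. Let $x$ be a hit. With probability at least $2^{-a-2}$, the string $x$ is kept and no miss is kept. In that event $Y$ is $g$-sound. By the definition of reach, $Y$ then also contains a pair $(x,l)$ counted by $\nu_r$. So the expectation of $\nu_r(Y)$ is at least $N(R)2^{-a-2}$.

Let $f_{a,r}(R)=\m(a,r)N(R)2^{-a-r}$ for such $R$, and let $f_{a,r}(R)=0$ for all others. This function is computable from $\ch$. By (\ref{eq:nu}) and (\ref{eq:push}), we have $\sum_R\m(R)f_{a,r}(R)=O(1)$ uniformly in $a$ and $r$. Now apply Lemma \ref{lmm:test}.
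\end{proof}

\begin{cor}\label{cor:list}
Suppose a relation $R$ has $N\geq1$ hits and no misses, and $|R_x|\leq k$ for all $x$. Then
$$\I(R;\ch)\geq\log N-gk-O(\log(k+1)).$$
For $n,k\geq1$ and $N=2^n$, some such relation has $\I(R;\ch)\leq\max\{n-k,0\}+O(\log(n+k))$. On the machine $U_\lambda$, the least possible value is $\max\{n-\lambda k,0\}\pm O(\log(n+k))$.
\end{cor}
\begin{proof}
Let $|S|\leq k$ and $c\in S$. The $k$ intervals $(l-g,l]$ with $l=c-1-jg$ and $0\leq j<k$ are disjoint and lie below $c$, so one of them avoids $S$. Thus $S$ has reach $gk$, and Theorem \ref{thr:rel} applies with $a=0$.

For the upper bound, use Theorem \ref{thr:main} with $\E=\{\emptyset\}$ on $[2^n]$ and $w=k-1$. For each entry $(x,c)$, let $R_x$ consist of the integers in $[c,c+w]$, and apply Lemma \ref{lmm:cons}. On $U_\lambda$, take $w=\lambda k-1$ and list only the $k$ multiples of $\lambda$ in each interval. This matches the lower bound with $g=\lambda$.
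\end{proof}

\begin{cor}\label{cor:digit}
Let $X$ be a list of $N$ distinct strings, each with a label.
\begin{enumerate}
\item Suppose $2^i\geq g$ and each $x$ has label $\lfloor\K(x)/2^i\rfloor\bmod2$. Then
$$\I(X;\ch)\geq\log N-2^i-O(\log(i+2)).$$
For $N=2^n$, the least possible value is $\max\{n-2^i,0\}\pm O(\log(n+i+2))$.
\item Suppose $M>g$ and each $x$ has label $\K(x)\bmod M$. Then $\I(X;\ch)\gea\log N-\K(M)$.
\end{enumerate}
\end{cor}
\begin{proof}
Fix $b$ with $\K(x)\leq2\|x\|+b$ for all $x$. For each listed $x$, let $R_x$ consist of the natural numbers up to $2\|x\|+b$ that agree with its label. Then $R$ has $N$ hits and no misses. Each $R_x$ has reach $2^i$ in the first case and reach 1 in the second. Since $R$ is computable from $X$ together with $i$ or $M$, the lower bounds follow from Theorem \ref{thr:rel} and Lemma \ref{lmm:cons}.

For the upper bound, use Theorem \ref{thr:main} with $\E=\{\emptyset\}$ on $[2^n]$ and $w=2^i-1$. Every entry $(x,c)$ is then aligned, so $\K(x)$ and $c$ have the same digit of weight $2^i$. The labels are thus computable from the claim, and Lemma \ref{lmm:cons} applies.
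\end{proof}

On $U_1$, therefore, the parities of the complexities of any $N$ distinct strings, listed with those strings, have at least $\log N-O(1)$ bits of halting information. On $U_2$ every complexity is even, so $2^n$ parities can be listed with $O(\log n)$ bits. Hence the hypotheses $2^i\geq g$ and $M>g$ cannot be dropped. As in Corollary \ref{cor:tables}, the lower bounds for $N=2^n$ pass to any sound theory that proves such a table, with a further loss logarithmic in the parameters.

\begin{rmk}
Theorem \ref{thr:rel} allows a given number of misses, but it does not extend to arbitrary tolerances. Choose $b\geq1$ with $|\K(x0)-\K(x1)|\leq b$ for all $x$, and let $M=4(g+b)$. Then every $x$ satisfies
$$\big(\K(x0)\bmod M\big)\notin[0,g)\qquad\text{or}\qquad\big(\K(x1)\bmod M\big)\notin[M/2,M/2+g).$$
Both sets of permitted values have constant reach. Yet the list of these $2^n$ disjunctions, for $x\in\{0,1\}^n$, is computable from $n$. It has $O(\log n)$ bits of halting information, although its tolerance has $\theta=n/2+O(1)$.
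\end{rmk}

\end{document}
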